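# Which Singular Values Can a Convolutional Layer Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a 2D multi-channel convolutional layer come in one list per spatial frequency, and are easy to compute from the kernel. We ask which families of lists occur. When the kernel is as large as the image, the only constraint is conjugate symmetry. We prove that for every smaller kernel, other than $1\times1$, the possible families have no effective description, even an approximate one. For example, no computable list of inequalities characterizes the singular values of $3\times3$ layers on $4\times4$ images, and the number of channels needed to reproduce them within $\epsilon$ has no computable bound.

## 1 Introduction

A dense layer can be given any singular values by writing them on a diagonal. A convolutional layer is less obliging. Let $K$ be a real $k\times k$ kernel with $m$ input and $m$ output channels, write $K_{p,q}$ for its $m\times m$ taps, and put
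$$P(z,w)=\sum_{p,q=0}^{k-1}K_{p,q}z^pw^q .$$
Sedghi, Gupta and Long (2019) proved that, on $n\times n$ images with wrap-around, the singular values of the layer are those of the $n^2$ matrices $P^{(u,v)}=P(\omega^u,\omega^v)$, where $\omega=e^{2\pi i/n}$. Their code returns them as an $n\times n\times m$ array. Their regularizer edits this array and transforms back, which in general produces an $n\times n$ kernel. This raises the converse of their question: **which arrays come from $k\times k$ kernels?**

For a fixed width $m$, quantifier elimination gives an answer in principle. We want a description that covers all widths. Define the *profile* of $K$ to be the array of probability measures
$$\nu_K^{u,v}=\frac1m\sum_{j=1}^m\delta_{\sigma_j(P^{(u,v)})}.$$
Let $\mathcal P_n$ be the set of $n\times n$ arrays of probability measures on $[0,1]$ with $\nu^{-u,-v}=\nu^{u,v}$. The distance between two arrays is the largest Wasserstein-1 distance between corresponding entries. Let $\mathcal S_{k,n}\subseteq\mathcal P_n$ be the closure of the set of profiles of $k\times k$ layers, of all widths, with operator norm at most 1. The frequency labels are essential: if the lists are pooled, $1\times1$ kernels already approximate every distribution.

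There is reason to expect a good answer. For a complex 1D kernel with $k$ taps and signals of length $k+1$, the matrices $P^{(u)}$ obey a single linear relation. The question is then the singular value version of Horn's problem, which is solved by an explicit list of linear inequalities (see Fulton, 2000).

**Summary of Results:** If $k=1$, then $\mathcal S_{k,n}$ consists of the constant arrays, and if $n\le k$, it is all of $\mathcal P_n$. We show that these are the only cases with an effective description. For **every fixed pair $n>k\ge2$**:

- No algorithm lists inequalities that define $\mathcal S_{k,n}$, even if nonlinear inequalities are allowed. No algorithm computes the distance to $\mathcal S_{k,n}$ to a requested accuracy (Theorem 8).
- The width needed to imitate the singular values of all layers within $\epsilon$ is finite, but has no computable upper bound (Corollary 11).
- The smallest value of a frequency-dependent polynomial regularizer on the operator-norm ball cannot be approximated (Corollary 12).

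The smallest case can be stated without convolutions. For $k=2$ and $n=3$, up to scaling, a profile records the singular values of the five matrices
$$M,\qquad M',\qquad M+M',\qquad M+\overline{M'},\qquad \operatorname{Re}(M+M'),$$
where $M$ and $M'$ are complex square matrices. The first three give Horn's problem. All five together give an uncomputable one.

**Related work:** The closest work on our question is by Boroojeny, Telgarsky and Sundaram (2024). From a closed form for layers with one input or one output channel, they observed that convolutional layers cannot have arbitrary spectra. We know of no earlier result that describes the possible spectra at all widths.

Horn's problem for eigenvalues was solved by Klyachko (1998) and Knutson and Tao (1999). Bercovici and Li (2006) described its limit for large matrices. Collins and Dykema (2008) showed that a variant with *matrix* coefficients of unbounded size captures Connes' embedding problem. Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. (2020), from which Goldbring and Hart (2024) deduced that suprema of general tracial formulas in matrices are uncomputable. In these last results the algebraic expressions may grow with the instance. Here a fixed, finite set of *scalar linear combinations* is dictated by $k$ and $n$, and the entire instance must be written into their singular values.

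We use some familiar devices. Encoding games by partitions of the identity is standard (see Fritz, 2020). Lemma 2 combines the Birman–Schwinger principle with the classical inverse problem for rank-one updates. It is an instance of the principle that equality in a Horn inequality forces matrices to split.

**Overview of the Analysis:** By prescribing zeros and Frobenius norms, we reduce the kernel to a real matrix $A$ and a complex matrix $N$. The profile then shows the singular values of three combinations of $A$ and $N$, and the Frobenius norm of $\operatorname{Im}N$.

We choose the three spectra so that $(A,N)$ must split into prescribed blocks. The only remaining freedom is the position of these blocks relative to complex conjugation. The blocks are designed so that $\operatorname{Im}N$ reaches a certain size only when conjugation fits them together into a solution of a given system of equations in projections. Solvability of such systems is undecidable.

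**Notation:** To handle limits of layers we use a tracial *ultraproduct* $\mathcal M$ of matrix algebras. Its elements are bounded sequences of matrices, modulo those whose normalized Frobenius norm tends to zero along a free ultrafilter. It is a von Neumann algebra, with a faithful trace $\tau$ given by the limit of the normalized traces. We write $\|H\|_2^2=\tau(H^*H)$ and $|H|=(H^*H)^{1/2}$, and use $\operatorname{Tr}$ for the ordinary matrix trace.

Entrywise conjugation induces a map $H\mapsto\bar H$ on $\mathcal M$, and $H$ is *real* if $\bar H=H$. For self-adjoint $H$, expressions such as $[H>y]$ denote spectral projections. The *distribution* of $H$ is the measure given by their traces.

We use three standard facts. Every $H$ equals $U|H|$ for some unitary $U$. Projections satisfy $\tau(p\wedge q)\ge\tau(p)+\tau(q)-\tau(1)$. Finally, a projection lifts to a sequence of matrix projections, and any finite partition of it into projections lifts to partitions of that sequence.

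## 2 Analysis

### 2.1 Small images

We begin with the case in which locality imposes nothing.

**Proposition 1.** *If $n\le k$, then $\mathcal S_{k,n}=\mathcal P_n$.*

**Proof.** Choose lists of $m$ numbers in $[0,1]$, equal at $(u,v)$ and $(-u,-v)$, and put them on the diagonals of the matrices $P^{(u,v)}$. The inverse Fourier transform is a real $n\times n$ kernel, which we pad with zeros. These profiles are dense in $\mathcal P_n$. ∎

### 2.2 One block

The next lemma recognizes a copy of a small pair of matrices from eigenvalue counts alone. It holds in any von Neumann algebra with a faithful normal finite trace, so it applies to corners of $\mathcal M$.

Let $H$ be a Hermitian $d\times d$ matrix with a cyclic unit vector $\xi$, and let $\beta>0$. The eigenvalues $x_j$ of $H$ and $y_j$ of $H+\beta\xi\xi^*$ interlace strictly:
$$x_1<y_1<\dots<x_d<y_d.$$

**Lemma 2.** *Let $X$ and $W$ be self-adjoint with finite spectra, and let $\Xi$ be a projection of trace $\mu>0$ with $W\le X+\beta\Xi$. Suppose that, for every $j$, the operator $X$ has no spectrum in $(x_j,y_j]$ and*
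$$\tau[W\ge y_j]\ \ge\ \tau[X>y_j]+\mu. \tag{1}$$
*Then there is a $*$-homomorphism $\pi$, defined on the $d\times d$ matrices, such that, with $\Pi=\pi(I)$,*
$$\pi(\xi\xi^*)=\Xi,\qquad X\Pi=\pi(H),\qquad (W-X)\Pi=\beta\Xi .$$

**Proof.** Put $W'=X+\beta\Xi$. For self-adjoint $T$, let $\iota(T)=\tau[T>0]$. This is the largest trace of a projection on whose range the form of $T$ is positive definite. Hence $\iota$ is monotone and invariant under invertible congruence.

Fix $j$. The two Schur complements of
$$\begin{pmatrix}y_j-X&\Xi\\ \Xi&\beta^{-1}\Xi\end{pmatrix}$$
give
$$\iota(y_j-W')+\mu=\iota(y_j-X)+\iota\big(\beta^{-1}\Xi-\Xi(y_j-X)^{-1}\Xi\big).$$
By (1), $\iota(y_j-W')\le\iota(y_j-W)\le\iota(y_j-X)-\mu$. The last term above therefore vanishes, which means
$$\Xi(y_j-X)^{-1}\Xi\ \ge\ \beta^{-1}\Xi. \tag{2}$$

Now consider
$$\phi(x)=\prod_j\frac{x-x_j}{x-y_j}=1-\sum_j\frac{a_j}{y_j-x}.$$
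Interlacing gives $a_j>0$, and expansion at infinity gives $\sum_j a_j=\sum_j(y_j-x_j)=\beta$. On the spectrum of $X$, the function $\phi$ is nonnegative and can vanish only at the $x_j$. By (2),
$$0\le\Xi\phi(X)\Xi=\Xi-\sum_ja_j\,\Xi(y_j-X)^{-1}\Xi\le0 .$$
So equality holds in (2), and $\Xi=\sum_lQ_l\Xi$, where $Q_l=[X=x_l]$. Thus
$$\sum_l\frac{\Xi Q_l\Xi}{y_j-x_l}=\beta^{-1}\Xi\qquad\text{for all }j.$$

Choose orthonormal eigenvectors $f_l$ of $H$ with $\xi=\sum_l\sqrt{w_l}f_l$ and $w_l>0$. The secular equation for a rank-one update says that $\sum_lw_l/(y_j-x_l)=\beta^{-1}$. Since a Cauchy matrix is invertible, $\Xi Q_l\Xi=w_l\Xi$.

The operators $S_l=Q_l\Xi/\sqrt{w_l}$ are therefore partial isometries with initial projection $\Xi$ and orthogonal ranges. Setting $\pi(f_jf_l^*)=S_jS_l^*$ defines a $*$-homomorphism with $\pi(\xi\xi^*)=\Xi$ and $X\Pi=\pi(H)$. In particular, $X$ commutes with $\Pi$.

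It remains to prove that $(W'-W)\Pi=0$. We have
$$W'=\pi(H+\beta\xi\xi^*)+X(1-\Pi).$$
Hence the projections $R_j=[W'=y_j]$ have trace $\mu$ and sum to $\Pi$, and $\tau[W'>y_j]=\tau[X>y_j]$. By (1), the projection $q=[W\ge y_j]\wedge[W'\le y_j]$ has trace at least $\mu$. A unit vector $\psi$ in its range satisfies
$$y_j\le\langle\psi,W\psi\rangle\le\langle\psi,W'\psi\rangle\le y_j,$$
so $W'\psi=y_j\psi$ and $(W'-W)\psi=0$. Thus $q\le R_j$, and comparing traces gives $q=R_j$. Summing over $j$ finishes the proof. ∎

### 2.3 Many blocks

A *system* consists of nonempty sets $V_1,\dots,V_\ell\subseteq\{1,\dots,r\}$. It stands for the following equations in orthogonal projections $p_1,\dots,p_\ell$:
$$\sum_{e:\,j\in V_e}p_e=1\qquad(j=1,\dots,r). \tag{3}$$
A *matrix solution* is a solution in complex matrices. A *limit solution* is a solution in an ultraproduct $\mathcal M$, with the right-hand side replaced by a nonzero projection $G$.

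We use $\mathrm{MIP}^*=\mathrm{RE}$ in its synchronous form.

**Theorem 3 (Ji et al., 2020).** *From a Turing machine one can compute finite sets of questions and answers, a distribution $\varrho$ on pairs of questions, and a set $\mathcal F$ of forbidden tuples $(x,a,y,b)$, with the following property. For $h\times h$ projections with $\sum_ap_{x,a}=I$ for each $x$, define the loss*
$$\frac1h\sum_{(x,a,y,b)\in\mathcal F}\varrho(x,y)\operatorname{Tr}(p_{x,a}p_{y,b}).$$
*If the machine halts, some such family has loss $0$. Otherwise every such family, for every $h$, has loss at least $1/2$.*

**Lemma 4.** *From a Turing machine one can compute a system that has a matrix solution if the machine halts, and no limit solution otherwise.*

**Proof.** Include the equations $\sum_ap_{x,a}=1$. For each forbidden tuple with $\varrho(x,y)>0$, introduce a new variable $s$ and the equation $p_{x,a}+p_{y,b}+s=1$. If $(x,a)=(y,b)$, use the two equations $s=1$ and $p_{x,a}+s=1$ instead. These equations express $p_{x,a}p_{y,b}=0$, so loss zero gives a matrix solution.

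Given a limit solution, lift $G$ to matrix projections $G_i$, and lift each partition $(p_{x,a})_a$ to partitions of the $G_i$. Since $\tau(G)>0$, the losses on the ranges of the $G_i$ tend to zero along the ultrafilter. So the machine halts. ∎

We now attach blocks to a system. Put $V_0=\{1,\dots,r\}$ and $\eta=1/(2\ell+4)$. For $0\le e\le\ell$, let $\xi_e\in\mathbb C^{V_e}$ be the unit vector with equal positive entries. Define
$$A_e=\operatorname{diag}(j)_{j\in V_e},\qquad
Y_e=\begin{cases}-\xi_0\xi_0^*&e=0,\\ 2eI+\xi_e\xi_e^*&e\ge1,\end{cases}
\qquad N_e=\eta(2I+Y_e).$$
The spectra of the $N_e$ lie in disjoint subintervals of $(0,1)$, which increase with $e$.

Let $\Delta$ be the rational polytope of *weights* $\mu=(\mu_0,\dots,\mu_\ell)\ge0$ with
$$\mu_0=\frac1{2r},\qquad\sum_{e\ge1:\,j\in V_e}\mu_e=\mu_0\quad(j=1,\dots,r). \tag{4}$$
For $a,b\ge0$, let $\Lambda_\mu(a,b)$ be the probability measure that puts mass $\mu_e$ at each eigenvalue of $aA_e+bN_e$, for every $e$, counting multiplicity. Put
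$$\theta(\mu)=\frac1r\sum_{e\ge1}(2e+1)|V_e|\mu_e,\qquad
\gamma(\mu)=\frac{\eta^2}{2}\Big(\sum_{e\ge0}\mu_e\operatorname{Tr}Y_e^2+2\theta(\mu)\Big).$$

Fix $\kappa_0\in[0,\frac12)$. A pair $(A,N)$, of matrices or of elements of $\mathcal M$, *fits* $\mu$ if $A$ is real and:

- **(F1)** the distributions of $|N|$, $|A+\kappa_0N|$ and $|A+\frac12N|$ are $\Lambda_\mu(0,1)$, $\Lambda_\mu(1,\kappa_0)$ and $\Lambda_\mu(1,\frac12)$;
- **(F2)** $\|\operatorname{Im}N\|_2^2=\gamma(\mu)$, where $\operatorname{Im}N=(N-\bar N)/2i$.

When $N=\eta(2+Y)$ with $Y$ self-adjoint, we have
$$\|\operatorname{Im}N\|_2^2=\frac{\eta^2}2\big(\tau(Y^2)-\tau(Y\bar Y)\big). \tag{5}$$

**Lemma 5.** *If the system has a matrix solution, then some pair of matrices with $\|A\|\le r$ and $\|N\|\le1$ fits some $\mu\in\Delta$.*

**Proof.** Let the solution act on $\mathbb C^h$. By (3), the space $\mathcal H=\mathbb C^r\otimes\mathbb C^h$ is the orthogonal sum of the subspaces $\mathbb C^{V_e}\otimes\operatorname{ran}p_e$ for $e\ge1$. Extend each $Y_e$ by zero to $\mathbb C^r$, and put
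$$Y_+=\sum_{e\ge1}Y_e\otimes p_e,\qquad G=\xi_0\xi_0^*\otimes I.$$
On $\mathcal H\oplus\mathcal H$, define
$$A=(A_0\otimes I)\oplus(A_0\otimes I),\qquad Y=Y_+\oplus(-G),\qquad N=\eta(2+Y).$$
The pair $(A,N)$ consists of $\operatorname{rank}p_e$ copies of $(A_e,N_e)$ for each $e\ge1$, and $h$ copies of $(A_0,N_0)$. So (F1) holds with $\mu_e=\operatorname{rank}(p_e)/(2rh)$ and $\mu_0=1/(2r)$. These weights satisfy (4).

Write all operators in an orthonormal basis fixed by the conjugation $(x,y)\mapsto(\bar y,\bar x)$. In this basis $A$ is real, and conjugation exchanges the two halves of $Y$. Since $\xi_0^*Y_e\xi_0=(2e+1)|V_e|/r$ for $e\ge1$,
$$\tau(Y\bar Y)=-\frac{2\operatorname{Tr}(Y_+G)}{2rh}=-2\theta(\mu).$$
Now (5) gives (F2). ∎

For the converse, we first show that three spectra force the block structure.

**Lemma 6.** *Suppose $A,N\in\mathcal M$ satisfy (F1) and $A$ is real. Then there are a real unitary $U$ and $*$-homomorphisms $\pi_e$, from the matrices on $\mathbb C^{V_e}$ to $\mathcal M$, such that $\tau\circ\pi_e=\mu_e\operatorname{Tr}$ and*
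$$\sum_e\pi_e(I)=1,\qquad U^*A=\sum_e\pi_e(A_e),\qquad U^*N=\sum_e\pi_e(N_e).$$

**Proof.** Put $\kappa=\frac12-\kappa_0$, $X=A+\kappa_0N$ and $Z=X+\kappa N$. Define $X_e$ and $Z_e$ from $(A_e,N_e)$ in the same way.

*Reduction to positive operators.* All the blocks are positive definite, so (F1) gives $\tau|Z|=\tau|X|+\kappa\,\tau|N|$. Write $Z=U|Z|$ with $U$ unitary. Then also
$$\tau|Z|=\operatorname{Re}\tau(U^*X)+\kappa\operatorname{Re}\tau(U^*N).$$
For any $T=V|T|$ with $V$ unitary,
$$2\tau|T|-2\operatorname{Re}\tau(T)=\|(V-1)|T|^{1/2}\|_2^2,$$
and this vanishes only if $T=|T|$. Hence $U^*X=|X|$ and $U^*N=|N|$. Multiply all the operators on the left by $U^*$. We may now assume that $X$, $N$ and $Z$ are positive, with the distributions in (F1).

*Splitting off the blocks $e=\ell,\dots,1$.* Suppose the blocks above $e$ have been split off, and work in the complementary corner. There, $X$, $N$ and $Z$ have the distributions contributed by the blocks $0,\dots,e$. If $\mu_e=0$, take $\pi_e=0$. Otherwise put
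$$c=\eta(2e+2),\qquad \Xi=[N=c+\eta].$$
Then $\tau(\Xi)=\mu_e$ and $N\le c+\eta\Xi$, so
$$W:=Z-\kappa c\ \le\ X+\kappa\eta\,\Xi .$$

We apply Lemma 2 with $H=X_e$, $\xi=\xi_e$ and $\beta=\kappa\eta$. The vector $\xi_e$ is cyclic for $A_e$, and therefore for $X_e$, which has the same Krylov spaces.

To check the other hypotheses, use Weyl's inequalities. For $f\le e$ and $j\in V_f$, the matrices $X_f$ and $Z_f$ each have exactly one eigenvalue in $[j,j+\frac12)$. Call these $x_{f,j}$ and $z_{f,j}$. Since $N_f\le c\le N_e$ for $f<e$, we have $x_{f,j}\le x_{e,j}$ whenever both are defined.

The eigenvalues of $H+\beta\xi\xi^*$ are $y_j=z_{e,j}-\kappa c\in(x_{e,j},j+\frac12)$, for $j\in V_e$. So $X$ has no spectrum in $(x_{e,j},y_j]$, and
$$\tau[W\ge y_j]\ \ge\ \tau[Z\ge j+1]+\mu_e\ =\ \tau[X\ge j+1]+\mu_e\ =\ \tau[X>y_j]+\mu_e .$$
Lemma 2 gives $\pi_e$ with $X\pi_e(I)=\pi_e(X_e)$ and $N\pi_e(I)=\pi_e(N_e)$. Thus $\pi_e(I)$ commutes with $X$ and $N$, and the induction continues.

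*The last block.* The remaining corner has trace $r\mu_0$. In it, $N=2\eta-\eta\Xi$ for a projection $\Xi$ of trace $\mu_0$. Apply Lemma 2 with $-X$ in place of $X$, and with
$$W=2\kappa\eta-Z=-X+\kappa\eta\,\Xi,\qquad H=-X_0,\qquad \xi=\xi_0,\qquad\beta=\kappa\eta.$$
The distributions of $-X$ and $W$ put mass $\mu_0$ on each $x_j$ and each $y_j$ respectively, so the hypotheses follow from interlacing. The resulting projection $\pi_0(I)$ has trace $r\mu_0$ and fills the corner.

Returning to the original operators, we have the stated formulas. In particular $U^*A\ge1$, so $U^*A=|A|$. Hence $U=A|A|^{-1}$ is real. ∎

**Lemma 7.** *If a pair in $\mathcal M$ fits some $\mu\in\Delta$, then the system has a limit solution.*

**Proof.** Multiplying by a real unitary preserves (F2), so we may take $U=1$ in Lemma 6. Put $\Pi_e=\pi_e(I)$ and $\Xi_e=\pi_e(\xi_e\xi_e^*)$. For $j\in V_e$, let $\Pi_{e,j}$ be the image under $\pi_e$ of the projection onto coordinate $j$. It lies under $E_j=[A=j]$, which is real.

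We have $N=\eta(2+Y)$, where $Y=Y_+-\Xi_0$ and
$$Y_+=\sum_{e\ge1}\big((2e+1)\Pi_e-(\Pi_e-\Xi_e)\big)\ge0 . \tag{6}$$
Let $G=\bar\Xi_0$. By (F2) and (5),
$$-2\theta(\mu)=\tau(Y\bar Y)=\tau(Y_+\bar Y_+)+\tau(\Xi_0G)-2\tau(Y_+G).$$
The first two terms on the right are nonnegative, so $\tau(Y_+G)\ge\theta(\mu)$.

We next prove the opposite inequality. Conjugating $\Xi_0E_j\Xi_0=\Xi_0/r$ gives $GE_jG=G/r$. Thus $S_j=\sqrt r\,E_jG$ is a partial isometry with initial projection $G$, and
$$\tau(\Pi_{e,j}G)=\frac1r\,\tau(\Pi_{e,j}S_jS_j^*)\le\frac{\mu_e}r .$$
Also $\tau((\Pi_e-\Xi_e)G)\ge0$. Inserting these bounds in (6) gives $\tau(Y_+G)\le\theta(\mu)$. Each bound is therefore an equality. So, for $e\ge1$ and $j\in V_e$,
$$\Pi_{e,j}\le S_jS_j^*,\qquad \Pi_eG=\Xi_eG. \tag{7}$$

By the first relation, $S_j^*\Pi_{e,j}S_j$ is a projection of trace $\mu_e$ under $G$. By the second,
$$S_j^*\Pi_{e,j}S_j=r\,G\Pi_{e,j}G=r\,G\,\Xi_e\Pi_{e,j}\Xi_e\,G=\frac r{|V_e|}\,G\Xi_eG .$$
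This projection does not depend on $j$; call it $p_e$. For fixed $j$, the $p_e$ with $j\in V_e$ are mutually orthogonal by (7). Their traces sum to $\mu_0=\tau(G)$ by (4). Hence they sum to $G$. ∎

### 2.4 Convolutional layers

The space $\mathcal P_n$ is compact. Call one of its points *rational* if every entry has finitely many atoms, with rational positions and masses. For each rational $\epsilon>0$, we can list a finite $\epsilon$-net of rational points.

A *test* is a Lipschitz function $\Phi:\mathcal P_n\to\mathbb R$, specified by a bound on its Lipschitz constant and a program that evaluates it to any accuracy at rational points. Rational polynomials in the moments are tests. So are the normalized partial sums of sorted singular values that appear in Horn's inequalities. The minimum of a test can be computed to any accuracy by using a net.

**Theorem 8 (main result).** *Fix $n>k\ge2$. No algorithm lists tests $\Phi_1,\Phi_2,\dots$ such that*
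$$\mathcal S_{k,n}=\{\nu\in\mathcal P_n:\ \Phi_j(\nu)\le0\text{ for all }j\}.$$
*In particular, no algorithm, given a rational $\nu$ and a rational $\epsilon>0$, computes $\operatorname{dist}(\nu,\mathcal S_{k,n})$ within $\epsilon$.*

To prove this, we must locate the pair $(A,N)$ inside a kernel. Let $\Omega$ be the set of $n$th roots of unity.

**Lemma 9.** *There is a set $\Omega_0\subset\Omega$ of size $k-2$, closed under conjugation, that omits two roots $e^{i\varphi_0}$ and $e^{i\varphi_1}$ with $0\le\varphi_0<\varphi_1<\pi$.*

**Proof.** There are $\lfloor(n-1)/2\rfloor$ conjugate pairs of nonreal roots.

- If $k$ is even, take $(k-2)/2$ pairs. The root $1$ and at least one pair remain.
- If $k$ is odd and $n$ is even, take $-1$ and $(k-3)/2$ pairs. Again $1$ and at least one pair remain.
- If both are odd, take $1$ and $(k-3)/2$ pairs. Since $n\ge k+2$, at least two pairs remain. ∎

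Put
$$g(z)=\prod_{\zeta\in\Omega_0}(z-\zeta),\qquad\alpha=\cot\frac{\varphi_1}2,\qquad\lambda=\alpha\tan\frac{\varphi_0}2\in[0,1),\qquad\kappa_0=\frac\lambda{1+\lambda}.$$
For a system with $r$ equations, let $\rho=\big(4^{k-1}(1+\alpha)^2(r+1)\big)^{-1}$. These constants are algebraic, and hence computable.

Suppose $P$ vanishes at every point of $\Omega^2$ that has a coordinate in $\Omega_0$. Its degree in each variable is less than $n$, so it is divisible by $g(z)g(w)$. The quotient is real and has degree at most one in each variable. Hence there are real $A,B,C,D$ with
$$\begin{aligned}P(z,w)=\rho\,g(z)g(w)\big[&(z+1)(w+1)A+\alpha(z-1)(w+1)B\\&+\alpha(z+1)(w-1)C+\alpha^2(z-1)(w-1)D\big].\end{aligned} \tag{8}$$
At the frequencies whose coordinates lie in $\{e^{\pm i\varphi_0},e^{\pm i\varphi_1}\}$, this is a known nonzero scalar times
$$L(s,t)=A+isB+itC-stD,\qquad s,t\in\{\pm\lambda,\pm1\}.$$
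Separating real and imaginary parts gives
$$\tfrac12\big(\|L(s,t)\|_2^2+\|L(s,-t)\|_2^2\big)=\|A\|_2^2+s^2\|B\|_2^2+t^2\|C\|_2^2+s^2t^2\|D\|_2^2. \tag{9}$$

For any $\nu\in\mathcal P_n$, let $\nu_{s,t}$ be its entry at the frequency corresponding to $(s,t)$, rescaled to remove the modulus of that scalar. Since $\lambda^2\ne1$, the four equations (9) with $s,t\in\{\lambda,1\}$ can be solved for the four squared norms on the right. This gives explicit linear combinations $\mathsf b(\nu)$ and $\mathsf c(\nu)$ of the second moments of the $\nu_{s,t}$. When $\nu$ is the profile of (8), they equal $\|B\|_2^2$ and $\|C\|_2^2$.

Finally, if $B=0$ and we put $N=-L(1,1)$, then $C=-\operatorname{Im}N$ and $L(1,t)=(1-t)A-tN$. In particular,
$$L(1,1)=-N,\qquad L(1,-\lambda)=(1+\lambda)(A+\kappa_0N),\qquad L(1,-1)=2\big(A+\tfrac12N\big). \tag{10}$$

**Lemma 10.** *From a system one can compute a test $\Psi\ge0$ with two properties. If the system has a matrix solution, then $\Psi$ vanishes at the profile of a $k\times k$ layer of operator norm at most 1. If $\Psi$ vanishes anywhere on $\mathcal S_{k,n}$, then the system has a limit solution.*

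**Proof.** If $\Delta$ is empty, there is no matrix solution by Lemma 5, and we take $\Psi=1$. Otherwise consider the following conditions on $\nu\in\mathcal P_n$ and $\mu\in\Delta$:

1. Every entry of $\nu$ at a frequency with a coordinate in $\Omega_0$ equals $\delta_0$.
2. $\mathsf b(\nu)=0$ and $\mathsf c(\nu)=\gamma(\mu)$.
3. $\nu_{1,1}=\Lambda_\mu(0,1)$, $\ \nu_{1,-\lambda}=\Lambda_\mu(1+\lambda,\lambda)$ and $\nu_{1,-1}=\Lambda_\mu(2,1)$.

Add up the violations of these equations, using the Wasserstein distance for measures and the absolute difference for numbers. The sum is computable and Lipschitz in $(\nu,\mu)$, with a computable constant. Let $\Psi(\nu)$ be its minimum over the compact polytope $\Delta$. This is a test, and it vanishes exactly when conditions 1–3 hold for some $\mu$.

Given a matrix solution, take $(A,N)$ from Lemma 5. Define a real kernel by (8), with
$$B=0,\qquad C=-\operatorname{Im}N,\qquad D=A+\operatorname{Re}N.$$
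All four coefficients have norm at most $r+1$, and $|g|\le2^{k-2}$ on the unit circle. By the choice of $\rho$, the layer has operator norm at most 1. Conditions 1–3 follow from (8), (9) and (10).

Conversely, let $\Psi(\nu)=0$ with $\nu\in\mathcal S_{k,n}$. Choose layers of operator norm at most 1 whose profiles converge to $\nu$. By Fourier inversion their taps have norm at most 1, so they define a polynomial $P$ with real coefficients in an ultraproduct. The distribution of $|P(\omega^u,\omega^v)|$ is $\nu^{u,v}$.

Since $\tau$ is faithful, condition 1 puts $P$ in the form (8), and condition 2 gives $B=0$. By (10), conditions 2 and 3 then say that $(A,N)$ fits $\mu$. Lemma 7 supplies a limit solution. ∎

**Proof (of Theorem 8).** Suppose such a list exists. Given a Turing machine, compute a system by Lemma 4 and then a test $\Psi$ by Lemma 10. The machine runs forever exactly when $\Psi$ has no zero on $\mathcal S_{k,n}$. By compactness, this holds exactly when, for some $J$,
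$$\min_{\nu\in\mathcal P_n}\max\{\Psi(\nu),\Phi_1(\nu),\dots,\Phi_J(\nu)\}>0 .$$
Searching over $J$ and over finer and finer nets eventually certifies this whenever it is true. We could then enumerate the machines that never halt, which is impossible.

If the distance to $\mathcal S_{k,n}$ were computable, it would be a single test defining $\mathcal S_{k,n}$. ∎

## 3 Regularization and width

Fix $n>k\ge2$. Let $m(\epsilon)$ be the least $M$ such that every point of $\mathcal S_{k,n}$ is within $\epsilon$ of the profile of a $k\times k$ layer with operator norm at most 1 and at most $M$ channels. It is finite by compactness. For dense layers, or for $n\le k$, sampling quantiles shows that $\lceil1/\epsilon\rceil$ channels suffice.

**Corollary 11.** *No computable function of $j$ is an upper bound for $m(1/j)$.*

**Proof.** Given such a bound, list a fine net of kernels of each width up to the bound, and divide each kernel by the larger of 1 and its operator norm. Singular values are computable and Lipschitz in the kernel. We thus obtain a computable $2/j$-net of $\mathcal S_{k,n}$. This computes the distance to $\mathcal S_{k,n}$, contrary to Theorem 8. ∎

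Next consider regularizers built from the array of singular values. For an array $f=(f_{uv})$ of polynomials with rational coefficients, put
$$R_f(K)=\frac1m\sum_{u,v}\sum_{j=1}^mf_{uv}\big(\sigma_j(P^{(u,v)})\big).$$
Let $R_f^*$ be the infimum of $R_f$ over all $k\times k$ layers of operator norm at most 1.

**Corollary 12.** *No algorithm, given $f$, computes $R_f^*$ within an additive error of 1. No algorithm decides whether $R_f^*\ge0$.*

**Proof.** Either algorithm would compute $R_f^*$ to any accuracy: the first by scaling $f$, and the second by adding constants to $f_{00}$ and bisecting.

Block-diagonal kernels realize all rational mixtures of two profiles, so $\mathcal S_{k,n}$ is convex. It is also weak-$*$ compact. By the Hahn–Banach and Weierstrass theorems, it is defined by the inequalities
$$R_f^*-\sum_{u,v}\int f_{uv}\,d\nu^{u,v}\le0,$$
as $f$ ranges over the arrays of rational polynomials. These would form a list of tests of the kind excluded by Theorem 8. ∎

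These are worst-case statements, and they need both unbounded width and arbitrarily fine accuracy. They do not affect clipping at a given width, which is a convex problem. The proof also uses both spatial dimensions, one for the three combinations in (10) and both together to read the norm of $\operatorname{Im}N$. We leave open whether 1D layers on long signals behave in the same way.
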